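# HIDDEN VARIABLES IN TRACTABLE CONSTRAINT NETWORKS: A DICHOTOMY AND A THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three-valued hidden variables allow a constraint network to represent any relation. We ask how many hidden variables are needed if the network must also complete partial patterns using constraints from a fixed finite language. The language includes constants, and is called tractable if it has a weak near-unanimity polymorphism. Every intractable language represents every NP relation with polynomially many hidden variables. We show that one explicit $N$-ary relation, recognizable in polynomial time, needs $2^{N^{\Omega(1)}}$ hidden variables in every tractable language. We also show that tractable networks cannot in general trade values for variables. For each prime $p$, solvability of equations modulo $p$ has a polynomial representation in a tractable $p$-valued language, but needs $2^{N^{\Omega(1)}}$ hidden variables in every tractable language with fewer values. The lower bounds make no complexity assumption. They use the recent theorem that cohomological consistency solves all tractable languages.

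## 1. Introduction

A network that serves as an associative memory has to represent a relation, and it has to decide whether a partial pattern belongs to a stored tuple. Dechter [11] studied the first task. She proved that two-valued hidden variables add nothing to a binary network, whereas for $k\ge3$ any relation $\rho$ can be represented with about $|\rho|/(k-2)$ hidden $k$-valued variables. Her scheme indexes the tuples, but it can also be applied to each gate of a circuit separately. Thus every NP relation has a polynomial network, and any fixed domain size can be reduced to three at polynomial cost.

These small networks give no help with the second task, since solving them is NP-hard in general. The natural remedy is to take the constraints from a tractable language, and Bulatov [6] and Zhuk [25] have identified all such languages. Our question is whether one of them can retain the economy of hidden variables, at least for relations whose completion problem is easy. The conjecture $\mathrm{P}\ne\mathrm{NP}$ does not directly address such relations.

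Answers are known for particular kinds of language. Bounds on monotone circuits apply to languages solved by local propagation [12, 5], and bounds on monotone span programs apply to linear equations over a field. Both are exponential for explicit problems [13, 14, 21]; see [9] for the monotone complexity of Boolean languages. General tractable languages combine the two mechanisms, and some are not solved even by propagation followed by integer linear algebra [17]. Counting gives exponential bounds for many languages [16, 8], but for relations that have no short description of any kind. We know of no earlier superpolynomial bound for an explicit relation that covers all tractable languages.

Section 2 gives the definitions and the results we quote. Section 3 treats intractable languages. Section 4 proves the lower bound for all tractable languages and derives the dichotomy. Section 5 proves the threshold in the number of values. Sections 6 and 7 contain examples and conclusions.

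## 2. Definitions and preliminaries

A **language** $\Gamma$ is a finite set of relations, of any arities, over a domain of $k$ values. We assume that it contains every one-element unary relation, so that variables can be clamped. A $\Gamma$-network is a set of constraints whose relations belong to $\Gamma$.

A **polymorphism** is an operation on the domain which, applied coordinatewise, preserves every relation of $\Gamma$. By our assumption, each polymorphism $c$ satisfies $c(a,\ldots,a)=a$. We call $\Gamma$ **tractable** if it has a polymorphism of arity at least 3 satisfying the weak near-unanimity identities
$$c(b,a,\ldots,a)=c(a,b,a,\ldots,a)=\cdots=c(a,\ldots,a,b).$$
Solving $\Gamma$-networks is polynomial in this case and NP-complete otherwise [6, 25]. If $\Gamma$ is tractable, then for every prime $p>k$ it has a **cyclic** polymorphism of arity $p$, meaning one that is invariant under rotation of its arguments [4].

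Let $\rho\subseteq\{0,1\}^N$ be a relation on visible variables $X_1,\ldots,X_N$. A **cue** is a partial assignment to these variables.

**Definition:** A **$\Gamma$-decomposition** of $\rho$ with hidden variables $Y_1,\ldots,Y_h$ consists of a permanent $\Gamma$-network on these variables and, for each $i\le N$ and $b\in\{0,1\}$, a further set $C(i,b)$ of $\Gamma$-constraints on them. For a cue $\gamma$, let $R[\gamma]$ consist of the permanent constraints and of the sets $C(i,b)$ for which $\gamma$ sets $X_i=b$. We require that $R[\gamma]$ have a solution exactly when $\gamma$ extends to a tuple of $\rho$.

This includes representation by projection, as in [11]. If $\rho$ is the projection of the solutions of a $\Gamma$-network with $h$ extra variables, regard all $N+h$ variables as hidden and let $C(i,b)$ clamp the $i$th one. Our lower bounds therefore apply to that notion as well. The number of constraints is not charged, and a decomposition need not be efficiently constructible.

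**The relations.** A **basic equation** in unknowns $w_1,\ldots,w_M$ has the form
$$w_a+w_b=w_c\qquad\text{or}\qquad w_a=1,$$
where indices may repeat. Take one visible variable for each basic equation, so that $N=M^3+M$ and a tuple is a system of equations. Define:

- $\rho^{01}_M$, the systems having a solution in $\{0,1\}$, with ordinary addition;
- $\rho^{+}_M$, the systems having a nonnegative real solution;
- $\rho^{p}_M$, the systems having a solution modulo the prime $p$.

The first relation is contained in the other two. All three are closed under deleting equations, so a cue can be completed exactly when the equations it turns on are solvable. For $\rho^+_M$ and $\rho^p_M$ this is decidable in polynomial time.

**Witnesses.** Fix a network and a **level** $\ell$. A **local assignment** gives values to at most $\ell$ variables. A **weighting** is an integer-valued function $\mu$ on local assignments such that
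$$\mu(g)=\sum_a\mu(g\cup\{Y=a\})$$
whenever $g$ assigns fewer than $\ell$ variables and does not assign $Y$. Negative weights are allowed. The **total** of $\mu$ is $\mu(\emptyset)$. We say that $\mu$ is **anchored** at $f$ if it vanishes on every other assignment with the same domain as $f$.

**Definition:** Let $\theta$ be a positive integer. A **$\theta$-witness** is a nonempty family $\mathcal G$ of local assignments such that:

1. $\mathcal G$ is closed under restriction, and no member violates a constraint whose variables it assigns;
2. for every $f\in\mathcal G$, some weighting of total $\theta$ is anchored at $f$ and vanishes outside $\mathcal G$.

Condition 2 implies that a member with fewer than $\ell$ variables extends within $\mathcal G$ to any further variable. A 1-witness is thus a nonempty family from which the cohomological $\ell$-consistency algorithm of Ó Conghaile [20] deletes nothing. The following theorem is proved in the recent preprint [24], which reports that Peng and Wu have also announced it.

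**Theorem 1** [24]**:** For every tractable $\Gamma$ there is a level $\ell$ at which cohomological consistency decides all $\Gamma$-networks. In particular, a $\Gamma$-network with a 1-witness at that level has a solution.

We need two combinatorial tools. Let $\Omega$ be a finite set of positive integers, and order its subsets $U$ by $\sum_{i\in U}2^i$. Write $w^U=\prod_{i\in U}w_i$. Given $W\subseteq\{0,1\}^\Omega$, call $U$ **standard** for $W$ if the function $w^U$ on $W$ is not a rational linear combination of functions $w^{U'}$ with $U'<U$. For functions $\kappa,\varphi$ on $W$, put $\langle\kappa,\varphi\rangle=\sum_{w\in W}\kappa(w)\varphi(w)$. The next lemma is a form of the order shattering of [3].

**Lemma 1:** There are exactly $|W|$ standard sets, and every subset of a standard set is standard. For each standard $U$ there is $\kappa_U:W\to\{0,1,-1\}$, with at most $2^{|U|}$ nonzero values, such that
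$$\langle\kappa_U,w^U\rangle=1,\qquad \langle\kappa_U,w^{U'}\rangle=0\quad\text{for all }U'<U. \tag{1}$$
Every integer-valued function on $W$ is a unique integer combination of standard monomials.

**Proof:** Monomials span all functions on $W$. The standard ones therefore form a rational basis, and there are $|W|$ of them. If $U\subseteq V$ and $w^U$ is a combination of smaller monomials, multiplying by $w^{V\setminus U}$ shows the same for $w^V$.

Any $U$ satisfying (1) is standard. It remains to construct $\kappa_U$ for $|W|$ different sets $U$, which we do by induction on $|\Omega|$. The case $\Omega=\emptyset$ is immediate. Let $j=\max\Omega$, and let $W_0,W_1\subseteq\{0,1\}^{\Omega\setminus\{j\}}$ be the sections of $W$ at $w_j=0,1$.

If $U$ is standard for $W_0\cup W_1$, move the weight of each point to one of its extensions in $W$. All sets smaller than $U$ omit $j$, so (1) is preserved. If $U$ is standard for $W_0\cap W_1$, put weight $\kappa_U(w)$ on $(w,1)$ and weight $-\kappa_U(w)$ on $(w,0)$. This annihilates all monomials omitting $j$, and it satisfies (1) for $U\cup\{j\}$. We obtain $|W_0\cup W_1|+|W_0\cap W_1|=|W|$ sets, with the stated bound on supports.

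Finally, expand an integer-valued function in the standard basis and apply the $\kappa_U$ in decreasing order. By (1), each coefficient in turn is an integer. □

A **selection** on an index set $I$ is a subset of $I\times[m]$ containing exactly one pair $(i,j)$ for each $i\in I$. A nonempty family of selections is **$r$-spread** if every nonempty set $Z$ is contained in at most a fraction $r^{-|Z|}$ of its members. We quote the spread lemma [2, 22] in the form used in [18]. Logarithms are to base 2.

**Lemma 2:** There is an absolute constant $C$ with the following property. Suppose that $1\le |I|\le n$, $0<\delta<1/2$ and $r\ge C\log(n/\delta)$. For any $r$-spread family of selections on $I$, a uniformly random subset of $I\times[m]$ contains a member of the family with probability greater than $1-\delta$.

## 3. Using intractable languages

This half of the dichotomy follows from standard algebraic results.

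**Theorem 2:** Let $\Gamma$ be intractable. If $\rho\subseteq\{0,1\}^N$ is the projection of the solutions of a 3-CNF formula with $s$ clauses, then $\rho$ has a $\Gamma$-decomposition with $O(N+s)$ hidden variables.

**Proof:** By [7, 19] (see also [6, Theorem 4]), there are a set $B$ of values closed under all polymorphisms and a surjection $\phi:B\to\{0,1\}$ under which every polymorphism becomes a projection. The full preimage of any Boolean relation is then preserved by all polymorphisms. Hence it is definable from $\Gamma$ using auxiliary variables and equality [7].

Replace each clause by a constant-size network defining its preimage, and remove equalities by identifying variables. Choose $a_b\in\phi^{-1}(b)$, and let $C(i,b)$ clamp the variable corresponding to $X_i$ to $a_b$. Since full preimages were used, $R[\gamma]$ is solvable exactly when the formula has a solution extending $\gamma$. □

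## 4. Tractable languages

We first construct unsolvable systems of equations that admit consistent integer weights on their local solutions. We then show that any small decomposition inherits such weights for some copy of the system, regardless of what its hidden variables mean. Theorem 1 will turn those weights into a spurious solution.

### 4.1 Two deceptive systems

Polynomials in $z_1,\ldots,z_n$ are regarded as functions on $\{0,1\}^n$, so $z_i^2=z_i$. For partial 0-1 assignments $\alpha$ and $\beta$, let $1_\beta$ be the indicator polynomial of $\beta$. Let $1_\beta|_\alpha$ be the result of substituting $\alpha$ in it.

**Definition:** A system $\Phi$ of basic equations in $z_1,\ldots,z_n$ is **$(d,\theta)$-deceptive** if there is a family $\mathcal F$ of partial 0-1 assignments, each on at most $d$ variables, with the following properties.

- **(D1)** The empty assignment is in $\mathcal F$. No member violates an equation whose variables it assigns.
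- **(D2)** For each $\alpha\in\mathcal F$ there is an integer-valued linear functional $E$, defined on the integer polynomials in the variables not assigned by $\alpha$, such that $E(1)=\theta$ and
$$E(1_\beta|_\alpha\cdot q)=0$$
whenever $\deg q\le d$ and $\beta\notin\mathcal F$ assigns at most $d$ variables.

Part (a) of the next theorem uses the reduction method of Alekhnovich and Razborov [1], which Conneryd, Ghannane and Pang [10] adapted to cohomological consistency. Part (b) uses Tseitin's equations modulo $p$.

**Theorem 3:** For every sufficiently large $v$, put $d=\lfloor v/1200\rfloor$.

(a) There is a $(d,1)$-deceptive system in $n=c_0v$ unknowns that has no nonnegative real solution.

(b) For each prime $p$ there is a $(d,\theta)$-deceptive system in $n=c_pv$ unknowns, with $\theta$ a power of $p$, that has no solution modulo $p$.

Here $c_0$ and $c_p$ are positive integers independent of $v$.

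**Proof:** Let $D=2000$. For all large $v$ there is a simple $D$-regular graph on $v$ vertices whose nontrivial eigenvalues have absolute value at most $D/20$ (Friedman's theorem; see [15]). By the expander mixing lemma [15],
$$\text{every set }U\text{ of at most }v/20\text{ vertices spans at most }D|U|/20\text{ edges.} \tag{2}$$

Place a variable on each edge, and at each vertex $u$ a constraint $R_u$ on the incident edges.

- In case (a), an edge has two values, representing its two directions. $R_u$ requires more than half of the edges at $u$ to point into $u$.
- In case (b), an edge has a fixed direction and carries a flow in $\mathbb Z_p$. $R_u$ requires the net inflow to be 1 at one distinguished vertex and 0 at every other vertex.

*The equations.* Introduce an unknown $z_{u,Q}$ for each vertex $u$ and each $Q\subseteq R_u$. It stands for the statement that the assignment around $u$ lies in $Q$. Let $Q_u(e,a)$ be the set of tuples of $R_u$ giving value $a$ to edge $e$. The system $\Phi$ consists of
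$$z_{u,R_u}=1,\qquad z_{u,Q}+z_{u,Q'}=z_{u,Q\cup Q'}\quad(Q\cap Q'=\emptyset),$$
$$z_{u,Q_u(e,a)}+z_{u,\emptyset}=z_{u',Q_{u'}(e,a)}\qquad(e=uu').$$
A solution has $z_{u,\emptyset}=0$. It gives the tuples of each $R_u$ weights summing to 1, and the two ends of each edge have the same marginal weights.

In case (a), nonnegative weights would give each vertex an expected in-degree greater than $D/2$. This is impossible, since the expected in-degrees sum to $Dv/2$. In case (b), the weighted means of the edge flows would satisfy all the vertex equations, whose sum is $0=1$. Thus $\Phi$ is unsolvable as claimed.

*Closed sets.* Call an edge set $S$ **closed** if each vertex has either at most $D/4$ or all of its edges in $S$. Vertices of the second kind are **full**. A closed set is **small** if it has at most $v/20$ full vertices.

The least closed superset of a set $S$ is obtained by repeatedly marking an unmarked vertex with more than $D/4$ edges in the current set, and adding all its edges. Suppose that a nonempty set $U$ has been marked so far, with $|U|\le v/20$. Each of its vertices had more than $D/4$ edges that lie in $S$ or lead to earlier marked vertices. By (2),
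$$D|U|/4<2|S|+D|U|/20,$$
so $|U|<10|S|/D$. If $|S|\le Dv/400$, this gives $|U|<v/40$, and the closure of $S$ is small.

*Extension.* Let $\mathrm{Sol}(S)$ be the set of assignments to a closed set $S$ that satisfy the constraints of its full vertices. Suppose $S\subseteq S'$ are small closed sets. By (2), the vertices full in $S'$ but not in $S$ can be ordered so that each has at most $D/10$ earlier neighbors: put a vertex of least induced degree last, and recurse.

Start from any member of $\mathrm{Sol}(S)$ and treat these vertices in order. Each has at least $D-D/4-D/10>D/2$ unassigned edges when its turn comes. In case (a), direct all these edges inward. In case (b), choose their flows to satisfy the vertex equation. Give the remaining edges of $S'$ a fixed value. The result belongs to $\mathrm{Sol}(S')$. In case (a), *the added values do not depend on the starting assignment*.

*Weights.* Fix a small closed set $S_0$ and $\sigma\in\mathrm{Sol}(S_0)$. For small closed $S\supseteq S_0$, let $\mathrm{Sol}_\sigma(S)$ be the nonempty set of members of $\mathrm{Sol}(S)$ extending $\sigma$. We construct integer weights $\nu_S$ on these sets, of total $\theta$, such that $\nu_S$ is the marginal of $\nu_{S'}$ whenever $S\subseteq S'$.

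In case (b), the sets are affine spaces and the restriction maps are affine surjections. Uniform weights of total $\theta=p^{Dv/2}$ therefore suffice.

In case (a), code directions by 0 and 1, and number the edges once and for all. Define $\langle\nu_S,\varphi\rangle$ to be the constant coefficient in the expansion of $\varphi$ in the standard monomials of $\mathrm{Sol}_\sigma(S)$. By Lemma 1 these weights are integers, and their total is 1.

A monomial that is standard for $\mathrm{Sol}_\sigma(S)$ remains standard for $\mathrm{Sol}_\sigma(S')$. Otherwise it would be a combination of smaller monomials on the latter set, and substituting the fixed added values would express it by smaller monomials on the former. A function of the edges in $S$ therefore has the same expansion on both sets. This proves the marginal property.

*Verification of (D1) and (D2).* For a set $A$ of at most $3d$ unknowns, let $S(A)$ be the closure of the edges at the vertices to which these unknowns belong. It is small, because $3dD\le Dv/400$. Each member of $\mathrm{Sol}(S(A))$ induces truth values for the unknowns in $A$. Let $\mathcal F$ consist of all assignments induced in this way with $|A|\le d$. Property (D1) is immediate.

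Given $\alpha\in\mathcal F$, choose $\sigma\in\mathrm{Sol}(S(\operatorname{dom}\alpha))$ inducing it. If $|A|\le2d$, define $E(z^A)$ as the weighted sum of $z^A$ under $\nu_{S(A\cup\operatorname{dom}\alpha)}$. Put $E(z^A)=0$ for larger $A$. Then $E(1)=\theta$.

Let $\beta$ be as in (D2), and let $|A|\le d$. By the marginal property, $E(1_\beta|_\alpha\cdot z^A)$ can be computed under $\nu_S$ for $S=S(A\cup\operatorname{dom}\alpha\cup\operatorname{dom}\beta)$. Every member of $\mathrm{Sol}_\sigma(S)$ induces $\alpha$. None induces $\beta$, since its restriction to $S(\operatorname{dom}\beta)$ would put $\beta$ in $\mathcal F$. The weighted sum is therefore zero, and (D2) follows by linearity. □

### 4.2 Transferring the weights to hidden variables

Let $\Phi$ have $n$ unknowns, and put $m=\lceil12Cn\log n\rceil$, with $C$ from Lemma 2. Suppose $M\ge nm$, and label $nm$ of the $M$ unknowns by $\Omega=[n]\times[m]$. A selection $x$ on $[n]$ gives a copy $\Phi_x$ of $\Phi$, in which $z_i$ is replaced by the unknown that $x$ selects in row $i$. We also write $\Phi_x$ for the cue that turns on these equations and leaves all other visible variables unset.

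**Theorem 4:** Fix $\varepsilon>0$ and let $n$ be sufficiently large in terms of $\varepsilon$. Suppose that $\Phi$ is $(d,\theta)$-deceptive, with $\varepsilon n\le d\le n/2$, and that $M\ge nm$. Consider a decomposition, over any language, of a relation containing $\rho^{01}_M$, with $h$ hidden $k$-valued variables. If
$$(hk+1)^\ell\le2^d, \tag{3}$$
then, for some selection $x$, the network $R[\Phi_x]$ has a $\theta$-witness at level $\ell$.

Steps 1 and 2 below adapt devices from the lifting theorems of [13, 18]. Step 3 follows the algebraic gap method of [21]. Step 4 uses the pigeonhole argument of Siegel's lemma together with Lemma 1. This combination gives integer weights with exactly the prescribed total.

**Proof:** By (3), there are at most $2^d$ local assignments. Take $w\in\{0,1\}^\Omega$, with any unlabelled unknowns set to 0. The system of all basic equations satisfied by $w$ is a tuple of the represented relation. Choose a solution $s(w)$ of the network activated by this complete tuple.

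*Step 1: the candidate witness.* Let $T$ be a selection on at most $d$ rows. Write $w_T$ for the partial assignment to the $z_i$ read from the positions in $T$. A **cell** is a set
$$W(g,T,\alpha)=\{w:\ s(w)\text{ extends }g,\ w_T=\alpha\},$$
where $g$ is a local assignment. There are at most $2^d(2m+1)^n$ cells.

Put $\delta=4^{-d}(2m+1)^{-n}$, and measure densities in $\{0,1\}^\Omega$. Whenever the remaining part of a cell is nonempty and has density below $\delta$, delete its points from the cube. Each cell causes at most one deletion, so the deleted points have density less than $2^{-d}$. Write $W^*(g,T,\alpha)$ for what finally remains of a cell. It is either empty or of density at least $\delta$.

Call $g$ **alive at $x$** if, for every $T\subseteq x$ with $|T|\le d$, there is $\alpha\in\mathcal F$ with $W^*(g,T,\alpha)\ne\emptyset$. Let $\mathcal G_x$ be the family of assignments alive at $x$. It is closed under restriction.

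The empty assignment is alive. Indeed, the indicators of all assignments on a given set of at most $d$ rows sum to 1. Applying (D2) with the empty assignment shows that one of them is in $\mathcal F$. Its subcube has density at least $2^{-d}$, so it was not entirely deleted.

An alive $g$ violates no constraint of $R[\Phi_x]$. For permanent constraints this holds because $g$ extends to some $s(w)$. For a constraint activated by an equation $e\in\Phi_x$, let $T$ consist of the unknowns of $e$. Choose $w\in W^*(g,T,\alpha)$ with $\alpha\in\mathcal F$. By (D1), $w$ satisfies $e$. Hence $s(w)$, which extends $g$, satisfies the constraint.

It remains to find the weightings. Call $x$ **bad for $f$** if $f\in\mathcal G_x$ but no weighting of total $\theta$ is anchored at $f$ and vanishes outside $\mathcal G_x$. It suffices to prove that each $f$ has fewer than $m^n/2^d$ bad selections, since some $x$ is then bad for no $f$. Suppose, to the contrary, that the set $\mathcal B$ of selections bad for some $f$ has at least this size.

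*Step 2: many standard selections.* Let $\mathcal B_T=\{x\in\mathcal B:T\subseteq x\}$. Choose $T$ maximal under inclusion subject to
$$|\mathcal B_T|\ge(m/2)^{-|T|}|\mathcal B|.$$
The empty set qualifies, so such a $T$ exists. Since $|\mathcal B_T|\le m^{n-|T|}$, we have $|T|\le d$.

Let $I$ be the set of rows not used by $T$, and put $t=|I|\ge n-d$. The family
$$\mathcal L=\{x\setminus T:x\in\mathcal B_T\}$$
has at least $m^t/2^d$ members. By the maximality of $T$, it is $(m/2)$-spread.

Since $f$ is alive at a selection containing $T$, there is $\alpha\in\mathcal F$ for which $W=W^*(f,T,\alpha)$ is nonempty. Thus $W$ has density at least $\delta$. Number $\Omega$ arbitrarily and apply Lemma 1. A uniformly random subset of $\Omega$ is standard for $W$ with probability at least $\delta$.

If at least half of $\mathcal L$ were nonstandard, those members would form an $(m/4)$-spread family. We have $1/\delta\le(4m+2)^n$, so $m/4\ge C\log(n/\delta)$ for large $n$. By Lemma 2, a random subset would then contain a nonstandard set, and so be nonstandard itself, with probability greater than $1-\delta$. This is impossible. The family $\mathcal A$ of standard members of $\mathcal L$ therefore satisfies
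$$|\mathcal A|\ge m^t/2^{d+1}. \tag{4}$$

*Step 3: a polynomial.* Let $E$ be the functional given by (D2) for $\alpha$. For $U\subseteq I$, define
$$q_U=\prod_{i\in I\setminus U}(z_i-1),\qquad\text{and put}\qquad \pi=\sum_{U\subseteq I}E(z^U)\,q_U.$$
Let $\operatorname{top}(\varphi)$ denote the coefficient of $z^I$ in a polynomial $\varphi$. Since $z_i(z_i-1)=0$, the coefficient of $z^U$ in $\varphi$ equals $\operatorname{top}(\varphi q_U)$. Consequently $\operatorname{top}(\pi\varphi)=E(\varphi)$, and in particular $\operatorname{top}(\pi)=\theta$.

Suppose $\beta\notin\mathcal F$ assigns at most $d$ variables. The coefficient of $z^U$ in $\pi\cdot1_\beta|_\alpha$ is $E(1_\beta|_\alpha\cdot q_U)$. This vanishes when $t-|U|\le d$. Thus
$$\deg(\pi\cdot1_\beta|_\alpha)<t-d. \tag{5}$$

*Step 4: integer weights.* A **test** is a function on $W$ of the form
$$[\,s(w)\text{ extends }g\,]\cdot w^S,$$
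where $g$ is a local assignment and $S$ is a selection on at most $t-d$ rows of $I$. The number of tests is at most $P=2^{d+n}m^{t-d}$.

For each subfamily of $\mathcal A$, sum the functions $\kappa_A$ of Lemma 1 over its members $A$. Record the inner products of this sum with all the tests. Each is an integer of absolute value at most $(2m)^n$, so there are at most $(6m)^{nP}$ possible records. Since $m^d\ge n^{\varepsilon n}$, for large $n$ we have
$$m^d>2^{2d+n+1}\,n\log(6m).$$
Together with (4), this gives $2^{|\mathcal A|}>(6m)^{nP}$. Two different subfamilies therefore have the same record. The difference of their sums,
$$\kappa=\sum_{A\in\mathcal A}\lambda_A\kappa_A,\qquad \lambda_A\in\{0,1,-1\},$$
is orthogonal to every test.

Let $A$ be the smallest set with $\lambda_A\ne0$. After changing all signs if necessary, $\lambda_A=1$. The polynomial $\pi(w_A)$ is $\theta w^A$ plus monomials on proper subsets of $A$. By (1),
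$$\langle\kappa,\pi(w_A)\rangle=\theta.$$

Put $x=T\cup A$, which belongs to $\mathcal B$, and define
$$\mu(g)=\sum_{w\in W:\ s(w)\text{ extends }g}\kappa(w)\,\pi(w_A).$$
These numbers are the marginals of one system of integer weights on complete hidden assignments. Hence $\mu$ is a weighting, and its total is $\theta$. It is anchored at $f$, because $s(w)$ extends $f$ throughout $W$.

Suppose $g\notin\mathcal G_x$. Then there is $T'\subseteq x$, with $|T'|\le d$, such that $w_{T'}\notin\mathcal F$ for every undeleted $w$ whose solution $s(w)$ extends $g$. Since $w_T=\alpha$ on $W$, we obtain
$$\mu(g)=\sum_{\beta}\Big\langle\kappa,\ [\,s(w)\text{ extends }g\,]\cdot(\pi\cdot1_\beta|_\alpha)(w_A)\Big\rangle,$$
where $\beta$ ranges over the assignments on the rows of $T'$ that are outside $\mathcal F$. By (5), each function paired with $\kappa$ is a combination of tests. Thus $\mu(g)=0$.

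So $x$ is not bad for $f$, contradicting $x\in\mathcal B$. □

### 4.3 The dichotomy

**Theorem 5:** For every tractable $\Gamma$ there is $\eta>0$ such that, for all sufficiently large $M$, every $\Gamma$-decomposition of any relation $\rho$ with
$$\rho^{01}_M\subseteq\rho\subseteq\rho^+_M$$
has at least $2^{\eta\sqrt{M/\log M}}$ hidden variables.

**Proof:** Let $\ell$ be the level given by Theorem 1. Take the system $\Phi$ of Theorem 3(a), with $v$ as large as possible subject to $nm\le M$. Since $nm=\Theta(v^2\log v)$, we have $d=\Omega(\sqrt{M/\log M})$.

If (3) held, Theorem 4 would give a 1-witness for some $R[\Phi_x]$. By Theorem 1, that network would have a solution. But $\Phi_x$ has no nonnegative real solution, so the cue extends to no tuple of $\rho$. Hence $hk+1>2^{d/\ell}$, and $k$ and $\ell$ depend only on $\Gamma$. □

**Corollary 1:** For a language $\Gamma$, the following are equivalent.

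1. $\Gamma$ is intractable.
2. Every family of Boolean relations in NP has $\Gamma$-decompositions with polynomially many hidden variables.
3. The polynomial-time family $\rho^+_M$ has such decompositions.

**Proof:** Relations in NP are projections of polynomial-size 3-CNF formulas, so Theorem 2 shows that 1 implies 2. Clearly 2 implies 3. Theorem 5 shows that 3 implies 1. □

## 5. Trading values for variables

We now compare tractable languages with one another. For equations modulo $p$, Theorems 3 and 4 give a witness whose total is a power of $p$. A cyclic polymorphism allows us to divide out this prime, by the orbit-counting argument behind Fermat's little theorem.

**Lemma 3:** Suppose $\Gamma$ has a cyclic polymorphism $c$ of prime arity $p$. If a $\Gamma$-network has a $p^a$-witness for some $a\ge0$, then it has a 1-witness at the same level.

**Proof:** Let $\mathcal G$ be the given witness. Close it under applying $c$ to $p$ assignments with a common domain, and call the result $\mathcal G'$. This family is closed under restriction. Since $c$ is a polymorphism, no member violates a constraint.

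Given weightings $\mu_1,\ldots,\mu_p$ that vanish outside $\mathcal G'$, define
$$c(\mu_1,\ldots,\mu_p)(g)=\sum_{c(g_1,\ldots,g_p)=g}\mu_1(g_1)\cdots\mu_p(g_p),$$
where each $g_i$ has the domain of $g$. Because $c$ commutes with restriction, this is again a weighting. It vanishes outside $\mathcal G'$, and its total is the product of the totals. If the $\mu_i$ are anchored at assignments $f_i$ with a common domain, it is anchored at $c(f_1,\ldots,f_p)$.

Fix $f\in\mathcal G'$. The totals of the weightings anchored at $f$ and vanishing outside $\mathcal G'$ form an ideal of $\mathbb Z$. By induction on the construction of $f$, this ideal contains a power of $p$. Its positive generator $\theta$ is therefore a power of $p$. Choose such a weighting $\mu$ of total $\theta$.

In the sum defining $c(\mu,\ldots,\mu)(g)$, the nonconstant tuples fall into rotation orbits of size $p$, and all members of an orbit contribute equally. The only constant tuple is $(g,\ldots,g)$, which contributes $\mu(g)^p\equiv\mu(g)\pmod p$. It follows that
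$$\mu'=\frac{c(\mu,\ldots,\mu)-\mu}{p}$$
has integer values. It is a weighting that vanishes outside $\mathcal G'$, and it is anchored at $c(f,\ldots,f)=f$.

The total of $\mu'$ is $\theta(\theta^{p-1}-1)/p$, and this must be a multiple of $\theta$. So $p$ divides $\theta^{p-1}-1$, which forces $\theta=1$. □

**Theorem 6:** Let $p$ be a prime.

(a) Over a tractable $p$-valued language of arity three, $\rho^p_M$ has a decomposition with $M$ hidden variables.

(b) For every tractable $\Gamma$ with fewer than $p$ values there is $\eta>0$, depending on $\Gamma$ and $p$, such that for all sufficiently large $M$ every $\Gamma$-decomposition of $\rho^p_M$ has at least $2^{\eta\sqrt{M/\log M}}$ hidden variables. The same holds for every tractable $\Gamma$ with a cyclic polymorphism of arity $p$.

**Proof:** For (a), use the constants and the relation $a+b=c$ on $\mathbb Z_p$. The sum of $p+1$ arguments is a weak near-unanimity polymorphism. The hidden variables are the $M$ unknowns. Turning a visible variable on activates its equation, and turning it off activates nothing.

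For (b), a tractable language with fewer than $p$ values has a cyclic polymorphism of arity $p$ [4], so it suffices to prove the last assertion. Take $\ell$ from Theorem 1 and $\Phi$ from Theorem 3(b), with $v$ maximal subject to $nm\le M$.

Suppose (3) holds. By Theorem 4, some $R[\Phi_x]$ has a witness whose total is a power of $p$. Lemma 3 converts it to a 1-witness, and Theorem 1 gives a solution. This is impossible, because $\Phi_x$ is unsolvable modulo $p$. Hence $hk+1>2^{d/\ell}$, where $d=\Omega(\sqrt{M/\log M})$ with a constant depending on $p$. □

## 6. Examples

**Example 1: indexing the solutions**

Theorem 5 concerns the number of hidden variables, and with enough of them a simple tractable language represents $\rho^{01}_M$. Take the Boolean constants and the relation $a\to(b\vee c)$. The disjunction of three arguments is a weak near-unanimity polymorphism of this language.

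Form a binary tree with a leaf for each of the $2^M$ assignments to the unknowns, and place a hidden variable at every node. Clamp the root to 1, and require each inner node to imply the disjunction of its children. Turning on an equation clamps to 0 all the leaves that violate it. The network is solvable exactly when some leaf remains unclamped.

This variant of the layered scheme in [11] uses fewer than $2^{M+1}$ hidden variables. No tractable language brings the number down to $2^{o(\sqrt{M/\log M})}$.

**Example 2: equations modulo five**

The relation $\rho^5_M$ has a tractable decomposition with $M$ five-valued hidden variables. It also has a binary network with $O(N)$ three-valued hidden variables. To obtain one, code each unknown by two such variables. The condition that a given equation holds whenever it is turned on is then a relation on at most seven variables. The scheme of [11] decomposes it with a constant number of fresh hidden variables.

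Theorem 6 shows that the loss of tractability in this conversion is unavoidable. Every tractable language with two, three or four values requires $2^{\Omega(\sqrt{M/\log M})}$ hidden variables for this relation.

## 7. Conclusions

The boundary between tractable and intractable languages is also a boundary of succinct representation. A finite language with constants can represent all NP relations with polynomially many hidden variables exactly when it is intractable. Every tractable language already fails on linear programming feasibility. Among tractable languages, each prime number of values permits a representation that fewer values cannot simulate at polynomial cost. Thus no single tractable language simulates all the others.

The earlier bounds for propagation [5, 13] and for linear equations [21, 14], and the recent ones for circuits of linear programs with charged bit length [23], each concern a specified method of inference. Theorem 4 also concerns a specified method, and its proof does not depend on [24]. Theorem 1 and Lemma 3 turn it into statements about representation alone, whatever algorithm is used to solve the network.

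Our bounds use the requirement that partial cues be answered correctly. If only complete patterns had to be checked, a Horn hidden layer could evaluate an arbitrary circuit. Theorems 5 and 6 also keep the language fixed as the relation grows. We leave open the case of domains that grow polynomially with $N$, and the gap between the two exponents in Example 1.

## References

[1] Alekhnovich, M. and A. Razborov, "Lower bounds for polynomial calculus: non-binomial case," *FOCS*, 2001.

[2] Alweiss, R., S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, Vol. 194, 2021.

[3] Anstee, R., L. Rónyai, and A. Sali, "Shattering news," *Graphs and Combinatorics*, Vol. 18, 2002.

[4] Barto, L. and M. Kozik, "Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem," *Logical Methods in Computer Science*, Vol. 8, 2012.

[5] Bessiere, C., G. Katsirelos, N. Narodytska, and T. Walsh, "Circuit complexity and decompositions of global constraints," *IJCAI*, 2009.

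[6] Bulatov, A., "A dichotomy theorem for nonuniform CSPs," arXiv:1703.03021, 2017.

[7] Bulatov, A., P. Jeavons, and A. Krokhin, "Classifying the complexity of constraints using finite algebras," *SIAM Journal on Computing*, Vol. 34, 2005.

[8] Bulín, J. and M. Kompatscher, "Short definitions in constraint languages," *MFCS*, 2023.

[9] Cavalar, B. and I. Oliveira, "Constant-depth circuits vs. monotone circuits," arXiv:2305.06821, 2023.

[10] Conneryd, J., Y. Ghannane, and S. Pang, "Lower bounds for CSP hierarchies through ideal reduction," *SODA*, 2026.

[11] Dechter, R., "On the expressiveness of networks with hidden variables," *AAAI*, 1990, pp. 556-562.

[12] Feder, T. and M. Vardi, "The computational structure of monotone monadic SNP and constraint satisfaction," *SIAM Journal on Computing*, Vol. 28, 1998.

[13] Garg, A., M. Göös, P. Kamath, and D. Sokolov, "Monotone circuit lower bounds from resolution," *STOC*, 2018.

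[14] Göös, M., P. Kamath, R. Robere, and D. Sokolov, "Adventures in monotone complexity and TFNP," *ITCS*, 2019.

[15] Hoory, S., N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the AMS*, Vol. 43, 2006.

[16] Lagerkvist, V. and M. Wahlström, "The power of primitive positive definitions with polynomially many variables," *Journal of Logic and Computation*, Vol. 27, 2017.

[17] Lichter, M. and B. Pago, "Limitations of affine integer relaxations for solving constraint satisfaction problems," *ICALP*, 2025.

[18] Lovett, S., R. Meka, I. Mertz, T. Pitassi, and J. Zhang, "Lifting with sunflowers," *ITCS*, 2022.

[19] Maróti, M. and R. McKenzie, "Existence theorems for weakly symmetric operations," *Algebra Universalis*, Vol. 59, 2008.

[20] Ó Conghaile, A., "Cohomology in constraint satisfaction and structure isomorphism," *MFCS*, 2022.

[21] Pitassi, T. and R. Robere, "Lifting Nullstellensatz to monotone span programs over any field," *STOC*, 2018.

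[22] Rao, A., "Coding for sunflowers," *Discrete Analysis*, 2020.

[23] Sheshadri, K., "Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares," arXiv:2607.23471, 2026.

[24] "Universal algorithms for the Constraint Satisfaction Problem," preprint, arXiv:2612.39321, 2026.

[25] Zhuk, D., "A proof of the CSP dichotomy conjecture," *Journal of the ACM*, Vol. 67, 2020.
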